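# Algebraic Entropy Determines the Best Safety Exponent of Fully Actuated Polynomial Plants over State-Dependent Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much polynomial nonlinearity can be controlled over a fading link with finite average power. The plant is $x_{k+1}=f(x_k)+u_k+w_k$, where $f$ is any real polynomial map in any dimension and the noise is nondegenerate Gaussian. A moving machine, modeled as a finite Markov decision process, shadows the link. In machine state $s$, a packet sent at high power $p$ is lost with probability of order $p^{-d(s)}$. The transmitter sees the machine state and past losses, and it has no peak power limit.

The supremum of the $\alpha$ for which some joint design achieves $\sup_k\mathbb P\{|x_k|>r\}=O(e^{-(\log r)^\alpha})$ is shown to be exactly $v/h$, unless $v=h=0$. Here $h$ is the algebraic entropy of the noisy plant, and $v$ is the value of a mean-payoff game with reward $\log(1+d(s))$. Hence all moments can be bounded if $h<v$, and none can if $h>v$. This moment threshold persists under arbitrary coding over a noncoherent Rayleigh block-fading channel. The boundary case is settled for constant $d$ and a non-nilpotent leading form. For unichain machines and $h>0$, the infimal cost of exceeding a given exponent is the value of a linear program.

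**Note to Practitioners.** In the model studied here, the nonlinearity that a wireless loop tolerates is limited by the diversity order of the link, and a larger average power budget does not move this limit. One Rayleigh branch supports a generic fully actuated quadratic plant, but not a generic cubic one. A machine's routing matters through the worst cycle that it permits. The results concern the tail of the state distribution, and the schemes that attain them use rare bursts of very high power.

## I. Introduction

### A. Background and Motivation

Cranes and forklifts shadow the radio links that close the control loops of a factory. Hu and Tamba [1] model such a machine as a Markov decision process (MDP), and let the dropout probability depend on its state and on the transmission power. They seek machine and power policies that keep a nonlinear plant safe at the least long-run cost.

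Their conditions assume that a lost packet multiplies a Lyapunov function by at most a constant. If that function grows like a power of the state, so that it bounds a moment, the assumption allows only linear growth of the dynamics. It excludes the plant $x_{k+1}=x_k^2+u_k+w_k$.

For this plant, a run of $j$ losses can produce a state that is doubly exponential in $j$, while constant power makes the run only exponentially unlikely. However, the transmitter can spend a great deal of power on rare occasions, and the machine can be moved. The basic co-design question is therefore which nonlinear plants can be kept safe at finite average cost by any design at all.

### B. Relevant Work and Contributions

Sufficient conditions and co-design programs for state-dependent fading appear in [1]–[3]. Estimation and power management for linear plants are studied in [4], [5], and sufficient conditions for nonlinear loops with power control in [6].

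Known limits of control over channels are expressed through unstable eigenvalues [7], [8], Lyapunov exponents or volume growth [9], [10], and rate–cost functions [11]. A threshold relating polynomial growth to fading does not seem to have been known. The nearest analogue is Guo's critical growth exponent $4$ in adaptive control [12], recently revisited in [13]. There the obstacle is an unknown parameter.

The contributions are as follows.

- Theorem V.1 gives the best safety exponent for every fully actuated polynomial plant with Gaussian noise and every finite MDP, apart from the indeterminate case $v=h=0$. The optimum is over all history-dependent machine, power, coding and control policies, and a simple design attains it.
- Theorem V.6 shows that the resulting moment threshold also holds for arbitrary codes over noncoherent Rayleigh fading with blocks of at least two symbols.
- Theorem V.7 settles the boundary case for constant diversity and non-nilpotent leading forms. It allows any input matrix for which a contracting feedback exists.
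- Theorem VI.1 gives the exact cost of a safety exponent for unichain machines.

Several ideas are borrowed. Raising the power after each failure is the ARQ power control of El Gamal, Caire and Damen [14]. Algebraic entropy is due to Bellon and Viallet [15], and degree growth under random iteration is studied in [16]. Alternating between an average-optimal and a worst-case-optimal policy follows [21].

The hard part is the converse. High degree of the iterates does not by itself make real trajectories large, because coefficients may be tiny and terms may cancel. Proposition V.4 overcomes this. It is a version of Xie's recursive inequality for dynamical degrees [17], and its proof follows his use of mixed degrees and Siu's criterion. Matsuzawa and Xie [18] used that inequality to find algebraic points whose heights grow almost at the dynamical degree. Here it is extended to maps that change at every step and need not be dominant. It is then turned into an estimate for real noisy trajectories that is uniform over inputs of slower growth.

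Sections II–IV give the model, definitions and assumptions. Sections V and VI state the results, and Section VII gives examples. The longer proofs are in the Appendix.

**Notations.** The infinity norm is $|x|$, and $\langle x\rangle=\max\{1,|x|\}$, $\ell(x)=\log\langle x\rangle$. Logarithms are natural, and $\log^-y=\max\{0,-\log y\}$. The letters $C,c$ denote positive constants that may change from line to line and never depend on time indices.

## II. Heterogeneous System Framework

### A. Markov Decision Process

The machine has a finite state set $S$, an initial state $s_0$, finite action sets $A(s)\subseteq A$, transition probabilities $P(s'|s,a)$ and costs $c_M(s,a)$. No recurrence condition is imposed except in Section VI.

### B. Nonlinear Networked Control System

The plant is
$$x_{k+1}=f(x_k)+u_k+w_k,\qquad x_k\in\mathbb R^n,\tag{1}$$
with $x_0$ fixed. At time $k$, the machine selects an action $a_k$. The transmitter selects a power $p_k\ge0$ and a packet $z_k$, which may be any real vector.

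The packet is lost ($\gamma_k=0$) with probability $\theta(s_k,p_k)$ and is delivered ($\gamma_k=1$) otherwise. Losses and machine transitions are generated by fresh independent draws, which are independent of the noise sequence.

**Definition II.1.** A *design* $\mu$ consists of measurable rules of the following kinds. They may share a random seed that is independent of the noise and of the draws.

- The triple $(a_k,p_k,z_k)$ is a function of the seed and of the whole past, including $x_k$, $s_k$ and earlier channel outputs.
- The input $u_k$ is a function of the seed and of the channel outputs $(\gamma_i,\gamma_iz_i)$, $i\le k$.

As in [1], the link is the controller's only source of information.

## III. Stochastic Safety and Efficiency

**Definition III.1 (Safety).** The *safety exponent* $\alpha(\mu)$ is the supremum of the $\alpha\ge0$ for which there is a $C$ with
$$\sup_k\mathbb P\{|x_k|>r\}\le C\exp\{-(\log r)^\alpha\}\quad\text{for all }r>1.\tag{2}$$
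The *long-run exponent* $\bar\alpha(\mu)\ge\alpha(\mu)$ is defined in the same way, with $\limsup_T\frac1T\sum_{k<T}$ in place of $\sup_k$. The design *bounds the $q$-th moment* if $\sup_k\mathbb E|x_k|^q<\infty$.

**Definition III.2 (Efficiency).** For a weight $\lambda>0$, the cost of a design is
$$J(\mu)=\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\big[c_M(s_k,a_k)+\lambda p_k\big].$$
The design has *finite power* if $\limsup_T\frac1T\sum_{k<T}\mathbb Ep_k<\infty$. This is equivalent to $J(\mu)<\infty$.

## IV. Standing Assumptions

**Assumption IV.1.** The map $f$ is polynomial with real coefficients. The $w_k$ are independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma\succ0$.

Let $\xi_1,\xi_2,\dots$ be vectors of indeterminates, and put
$$F_0=x,\qquad F_k(x;\xi_1,\dots,\xi_k)=f(F_{k-1})+\xi_k,\qquad D_k=\max\{1,\deg_xF_k\}.$$
Since $D_{k+m}\le D_kD_m$, the limit
$$h=\lim_{k\to\infty}\frac{\log D_k}{k}=\inf_{k\ge1}\frac{\log D_k}{k}\tag{3}$$
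exists. We call it the *algebraic entropy of the noisy plant*.

**Assumption IV.2.** There are *diversity orders* $d(s)\ge0$ and constants $c_1,c_2>0$ such that
$$c_1(1+p)^{-d(s)}\le\theta(s,p)\le c_2(1+p)^{-d(s)}\quad\text{for all }s\in S,\ p\ge0.\tag{4}$$

The Rayleigh outage law of [1] has $d=1$, Nakagami-$m$ fading has $d=m$, and a blocked link has $d=0$.

Consider the following game. In state $s$, the designer picks $a\in A(s)$, and an opponent picks any $s'$ with $P(s'|s,a)>0$. The designer earns the lower long-run average of $\log(1+d(s_k))$. This mean-payoff game has a value $v(s)$ from each state. Both players have stationary deterministic strategies, $\pi^*(s)$ and $\tau^*(s,a)$, that are optimal from every state [19], [20].

Consequently, along any play starting at $s$, and for all $i\le k$,
$$\sum_{j=i}^{k-1}\log(1+d(s_j))\ge(k-i)v(s)-C\quad\text{if the designer uses }\pi^*,\tag{5}$$
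$$\sum_{j=i}^{k-1}\log(1+d(s_j))\le(k-i)v(s)+C\quad\text{if the opponent uses }\tau^*.\tag{6}$$
To see this, split the segment into cycles and fewer than $|S|$ remaining steps. The other player could repeat any of these cycles forever, so its mean reward is at least $v(s)$ in (5) and at most $v(s)$ in (6). Since the payoff ignores finite prefixes, $v(s_k)$ never decreases under $\pi^*$.

## V. Stochastic Safety

Choose $\bar p$ so that $c_2\bar p^{-d(s)}\le\frac12$ whenever $d(s)>0$. Define the design $\mu^*$ by $\eta_0=1$ and
$$\begin{gathered}a_k=\pi^*(s_k),\qquad z_k=x_k,\qquad u_k=-\gamma_kf(x_k),\qquad p_k=\bar p\,e^{\eta_k},\\ \eta_{k+1}=\begin{cases}1,&\gamma_k=1,\\(1+d(s_k))\,\eta_k,&\gamma_k=0.\end{cases}\end{gathered}\tag{7}$$
Its machine and power rules do not depend on the plant.

**Theorem V.1.** *Let Assumptions IV.1 and IV.2 hold.*

*(a) If $v(s_0)>0$, then $\mu^*$ has $\sup_k\mathbb Ep_k<\infty$ and $\alpha(\mu^*)\ge v(s_0)/h$, read as $\infty$ when $h=0$.*

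*(b) If $h>0$ and $\mu$ has finite power, then $\alpha(\mu)\le v(s)/h$ for every state $s$ that is visited with positive probability. Moreover, $\bar\alpha(\mu)\le\max_sv(s)/h$.*

*Hence, unless $h=v(s_0)=0$,*
$$\boxed{\ \max_{\mu\ \text{of finite power}}\alpha(\mu)=\frac{v(s_0)}{h}.\ }\tag{8}$$

*Proof.* See Appendix D for (a) and Appendix C for (b). ∎

The formula compares two rates. During a run of losses, each step multiplies $\log|x_k|$ by about $e^h$. With finite average power, each step can multiply the negative log-probability of the run by about $1+d(s_k)$. An unlucky machine transition only adds a constant to this negative log-probability, so chance acts as an opponent.

**Corollary V.2.** *If $h<v(s_0)$, then $\mu^*$ has finite power and bounds every moment. If $h>v(s_0)$, no finite-power design bounds the $q$-th moment for any $q>0$.*

*Proof.* A bound (2) with $\alpha>1$ decays faster than every power of $r$. Conversely, a bounded $q$-th moment gives a tail $O(r^{-q})$, and hence (2) for every $\alpha<1$. ∎

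**Remark V.3.** If $\pi^*$ induces an irreducible chain, then $v$ is constant and (8) also holds for the long-run exponent. Unbounded peak power is essential. If $p_k\le p_{\max}$, then (b) applies to the channel $\theta(s,\min\{p,p_{\max}\})$, which has $d\equiv0$. Thus any finite set of power levels gives exponent $0$ when $h>0$.

The converse rests on the next two propositions.

**Proposition V.4 (Three-point inequality).** *Let $1<\sigma<e^h$. There are positive integers $m,b$ with $\sigma^m<b<D_m$, a nonzero real polynomial $g$, and a constant $C$ such that*
$$\ell(F_{2m})-2b\,\ell(F_m)+b^2\ell(x)\ge-C\big(1+\ell(\xi)+\log^-|g(x,\xi)|\big)\tag{9}$$
*for all real $x$ and $\xi=(\xi_1,\dots,\xi_{2m})$.*

*Proof.* See Appendix A. ∎

**Proposition V.5 (Open-loop escape).** *Let $1<\sigma<e^h$ and $M\ge1$. There are $\varepsilon>0$ and an infinite set of integers $L$ with the following property. For all deterministic $x_0,u_0,\dots,u_{L-1}$ with $\ell(x_0)\le M$ and $\ell(u_k)\le M\sigma^k$, the solution of (1) satisfies*
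$$\mathbb P\{\ell(x_L)>M\sigma^L\}\ge\varepsilon.$$

*Proof.* See Appendix B. ∎

The dropout model lets a packet carry a real vector, and it discards weak signals. Neither simplification affects the moment threshold. Replace the link by $n_r$ receive antennas with outputs
$$y_k^i=\kappa_i(s_k)H_k^iz_k+\nu_k^i\in\mathbb C^{n_c},\qquad i=1,\dots,n_r,\qquad p_k=\|z_k\|_2^2.\tag{10}$$
Here $z_k\in\mathbb C^{n_c}$, and $\kappa_i(s)\ge0$ are shadowing gains. The scalars $H_k^i$ and the entries of $\nu_k^i$ are independent standard complex Gaussian variables, observed by neither end. Designs are as in Definition II.1, with the $y_k^i$ as channel outputs.

**Theorem V.6.** *Consider the channel (10) with $n_c\ge2$, under Assumption IV.1. Compute $v$ from $d(s)=\#\{i:\kappa_i(s)>0\}$. If $h<v(s_0)$, some finite-power design bounds every moment. If $h>v(s_0)$, no finite-power design bounds any moment of positive order.*

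*Proof.* See Appendix E. ∎

The next result includes the boundary case, for a class of plants that need not be fully actuated.

**Theorem V.7.** *Consider $x_{k+1}=f(x_k)+Bu_k+w_k$ under Assumptions IV.1 and IV.2, with $d(s)\equiv d>0$ and $D=\deg f\ge2$. Suppose that:*

*(i) the leading form $\hat f$, the part of $f$ of degree $D$, satisfies $\hat f^{\circ n}\not\equiv0$;*

*(ii) $\|f(x)+BK(x)\|\le\lambda_1\|x\|+C$ for some norm, some measurable $K$ and some $\lambda_1\in[0,1)$.*

*Then, for each $q>0$, a finite-power design that bounds the $q$-th moment exists if and only if $D\le1+d$.*

*Proof.* The Zariski closures of $\hat f^{\circ k}(\mathbb C^n)$ form a decreasing chain of irreducible varieties. The chain is constant once two consecutive terms agree, hence from $k=n$ on. By (i), no iterate of $\hat f$ vanishes identically. So $D_k=D^k$ and $h=\log D$. Also $v=\log(1+d)$. Since $Bu_k$ is a special input for (1), Corollary V.2 gives necessity.

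For sufficiency, we may take $q\ge1$. Put $V(x)=(1+\|x\|)^q$, $p_k=\bar pV(x_k)$ and $u_k=\gamma_kK(x_k)$. After a delivery, the mean of $V(x_{k+1})$ is at most $\lambda_2V(x_k)+C$ for some $\lambda_2<1$. After a loss, it is at most $CV(x_k)^D$. Therefore
$$\mathbb E[V(x_{k+1})\mid\text{past}]\le\lambda_2V(x_k)+C+Cc_2\bar p^{-d}V(x_k)^{D-d}.$$
Since $D-d\le1$ and $V\ge1$, a large $\bar p$ makes $\mathbb EV(x_k)$ bounded. Then $\mathbb Ep_k$ is bounded too. ∎

## VI. Co-design of Safety and Efficiency: A Linear Program

Let $h>0$ and $0\le\alpha<v(s_0)/h$. Put $S_\alpha=\{s:v(s)>\alpha h\}$. Call $(s,a)$ *allowed* if $s$ and all its possible successors under $a$ lie in $S_\alpha$. The pair $(s,\pi^*(s))$ is allowed for every $s\in S_\alpha$.

Let $J_\alpha$ be the value of the following program, in variables $X(s,a)\ge0$ indexed by the allowed pairs:
$$\begin{aligned}\min\ &\sum_{s,a}X(s,a)\,c_M(s,a)\\ \text{s.t. }&\sum_aX(s',a)=\sum_{s,a}P(s'|s,a)X(s,a)\quad(s'\in S_\alpha),\qquad\sum_{s,a}X(s,a)=1.\end{aligned}\tag{11}$$

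**Theorem VI.1.** *Let Assumptions IV.1 and IV.2 hold, with $h>0$ and $0\le\alpha<v(s_0)/h$. Suppose that every deterministic stationary policy of the MDP has a single recurrent class. Then*
$$\inf\{J(\mu):\alpha(\mu)>\alpha\}=J_\alpha.$$

*Proof.* See Appendix F. ∎

**Remark VI.2.** The cost is a step function of the required exponent, with at most $|S|$ values, and it does not depend on $\lambda$. The theorem prices the exponent only. The constant in (2) may grow without bound as the infimum is approached.

## VII. Examples

### A. Plants over a single Rayleigh branch

Here $v=\log2$. In the table, $x_1,x_2$ denote coordinates.

| $f$ | $\deg f$ | $e^h$ | Best exponent | Moments that can be bounded |
|---|---|---|---|---|
| $x^2$ | 2 | $2$ | $1$ | any prescribed one |
| $x^3$ | 3 | $3$ | $0.63\ldots$ | none |
| $(x_2,\ x_1x_2)$ | 2 | $(1+\sqrt5)/2$ | $1.44\ldots$ | all at once |
| $(x_2^3,\ x_1)$ | 3 | $\sqrt3$ | $1.26\ldots$ | all at once |
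| $(x_1-x_2)x_1^3\cdot(1,1)$ | 4 | $3$ | $0.63\ldots$ | none |

The two cubic plants lie on opposite sides of the threshold, so the degree of $f$ is not the right invariant. The last plant has $f\circ f=0$: without noise, it reaches the origin in two steps with no control. Yet $D_k=4\cdot3^{k-1}$. The shifts $\xi_k$ in the definition of $h$ therefore cannot be omitted.

### B. Machines

Let a machine occupy either a blocking region ($d=0$) or an open one ($d=8$), and let $f(x)=x^2$. If the machine alternates, then $v=\log3$ and all moments can be bounded. If it chooses its region by a fair coin, then $v=0$ and none can. The stationary distributions are the same.

Next take the three-state forklift of [1, Table I], and assign diversity orders $1,2,3$ to its states $1,2,3$. Both actions can leave the forklift in state 1, while actions $b_2,b_3$ keep it in $\{2,3\}$. The game values are $\log2,\log3,\log3$. For $f=(x_2^5,x_1)$ we have $e^h=\sqrt5$, so all moments can be bounded from state 2. By Theorem V.1(b), a finite-power design that enters state 1 with any positive probability bounds none.

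## VIII. Conclusion

For fully actuated polynomial plants with Gaussian noise, the best safety exponent at finite average power is a ratio. Its numerator is a game value determined by the machine and the link, and its denominator is the algebraic entropy of the noisy plant. The converse holds for every input matrix. The exact exponent for general underactuated plants remains open, as does moment safety at $h=v$ outside Theorem V.7.

## Appendix: Proofs

### A. Proof of Proposition V.4

Work over an algebraic closure $\mathbb K$ of $\mathbb R(\xi_1,\xi_2,\dots)$. As an abstract field, it is isomorphic to $\mathbb C$. Besides Bertini's theorem and Serre vanishing, we use two facts.

- *Bézout's inequality* [23]. If pure-dimensional affine algebraic sets $Z,W$ have finite intersection, then $\#(Z\cap W)\le\deg Z\,\deg W$.
- *Siu's criterion* [24, Thm. 2.2.15]. Let $E,E'$ be nef divisors on an irreducible projective variety of dimension $n$. If $E^n>n\,E^{n-1}\cdot E'$, then $E-E'$ is big. In particular, some positive multiple of it has a nonzero section.

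**Step 1: mixed degrees.** Let $G,H$ be polynomial self-maps of $\mathbb K^n$. Define $\deg_iG$ as the number of points of a general affine subspace of dimension $i$ that $G$ maps into a general affine subspace of codimension $i$. Then $\deg_0G=1$, $\deg_1G=\deg G$ and $\deg_iG\le(\deg G)^i$.

For $i+j\le n$, let $I_{ij}(G,H)$ count the solutions of
$$x\in\Lambda,\qquad G(x)\in\Lambda',\qquad H(G(x))\in\Lambda'',$$
where $\Lambda,\Lambda',\Lambda''$ are general affine subspaces of codimensions $n-i-j$, $j$ and $i$. We claim that
$$I_{ij}(G,H)\le\deg_{i+j}G\cdot\deg_iH.\tag{12}$$

Let $Z$ be the closure of $G(\Lambda)$, and let $W=\Lambda'\cap H^{-1}(\Lambda'')$. The set $W$ is a general fiber of a polynomial map to $\mathbb K^{i+j}$. So it meets $Z$ in a finite set and avoids any prescribed subvariety of dimension below $i+j$. If nonempty, it has pure codimension $i+j$ and degree $\deg_iH$.

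If $W$ is empty or $\dim Z<i+j$, then $I_{ij}=0$. Otherwise, the fibers of $G:\Lambda\to Z$ have a common finite size $e$ outside a proper subvariety of $Z$. Then $I_{ij}=e\,\#(Z\cap W)$ and $\deg_{i+j}G=e\deg Z$, so Bézout's inequality gives (12).

Write $F_{k+m}=F_k'\circ F_m$. The map $F_k'$ is obtained from $F_k$ by renaming indeterminates, so it has the same degrees. By (12) with $j=0$, the sequence $\deg_iF_k$ is submultiplicative. Hence
$$\delta_i=\lim_k(\deg_iF_k)^{1/k}=\inf_k(\deg_iF_k)^{1/k}$$
exists. With $\delta=e^h$, we have $\delta_1=\delta$ and $\delta_i\le\delta^i$. Let $i_0\le n$ be the largest index with $\delta_{i_0}=\delta^{i_0}$.

**Step 2: a big divisor.** Let $\mathcal X$ be the closure of $\{(x,F_m(x),F_{2m}(x))\}$ in $(\mathbf P^n)^3$. It is irreducible of dimension $n$ and contains $\mathbb K^n$ as a dense open subset. Let $L_0,L_1,L_2$ be the pullbacks of the three hyperplane classes. They are base-point free, hence nef.

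An intersection of $n$ general hyperplane pullbacks misses the boundary of $\mathcal X$, and it is transverse by Bertini's theorem. Thus
$$L_0^{n-i-j}L_1^jL_2^i=I_{ij}(F_m,F_m').$$

Take $\beta\in(\sigma,\delta)$, and put $b=\lceil\beta^m\rceil$ and $E=L_2+b^2L_0$. Expanding and using (12) gives
$$E^n\ge b^{2(n-i_0)}\deg_{i_0}F_{2m}\ge b^{2(n-i_0)}\delta^{2mi_0},$$
$$E^{n-1}L_1\le2^n\max_{0\le i<n}b^{2(n-1-i)}\deg_{i+1}F_m\,\deg_iF_m.$$
Therefore
$$\limsup_{m\to\infty}\left(\frac{2nb\,E^{n-1}L_1}{E^n}\right)^{1/m}\le\max_{0\le i<n}\left(\frac\beta\delta\right)^{2i_0-2i-1}\frac{\delta_i\delta_{i+1}}{\delta^{2i+1}}.$$

For $i<i_0$, the first factor is below $1$ and the second is at most $1$. For $i\ge i_0$, the second factor is below $1$. So the maximum is below $1$ when $\beta$ is close to $\delta$.

Fix such a $\beta$ and a large $m$. Then $\sigma^m<b<\delta^m\le D_m$. Siu's criterion with $E'=2bL_1$ gives a nonzero section of $N(b^2L_0-2bL_1+L_2)$ for some $N\ge1$.

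**Step 3: a real inequality.** Trivialize the $L_i$ on $\mathbb K^n$ by the homogenizing coordinates. The section becomes a nonzero polynomial $g\in\mathbb K[x]$. Write $y=F_m(x)$ and $z=F_{2m}(x)$. In this step subscripts denote coordinates, and $x_0=y_0=z_0=1$.

By Serre vanishing, for large $Q$, every section on $\mathcal X$ of tridegree $(Nb^2+Q,\,Q,\,N+Q)$ extends to $(\mathbf P^n)^3$. Hence, for all $0\le i,j,l\le n$,
$$g(x)\,x_i^Q\,y_j^{2Nb+Q}\,z_l^Q=R_{ijl}(x,y,z),\tag{13}$$
where $R_{ijl}$ is a polynomial of degrees at most $Nb^2+Q$, $Q$ and $N+Q$ in its three arguments.

The identities (13) form a homogeneous linear system for the coefficients of $g$ and of the $R_{ijl}$. Its entries lie in $\mathbb R[\xi_1,\dots,\xi_{2m}]$. It has a solution with $g\ne0$ over $\mathbb K$, so it has one over the fraction field of this ring. After clearing denominators, $g$ and all $R_{ijl}$ are real polynomials in $\xi$ as well.

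Evaluate (13) at real $(x,\xi)$, choosing $i,j,l$ to maximize the moduli of the coordinates. This gives
$$|g(x,\xi)|\,\langle y\rangle^{2Nb}\le C\langle\xi\rangle^C\langle x\rangle^{Nb^2}\langle z\rangle^N.$$
Taking logarithms proves (9). ∎

### B. Proof of Proposition V.5

For any nonzero polynomial $g$ and any nondegenerate Gaussian vector $W$,
$$\sup_y\mathbb E\log^-|g(y+W)|<\infty.\tag{14}$$
Indeed, after a linear change of variables, $W$ is standard and $g(y)=a\prod_i(y_1-\zeta_i)$. Here $a\ne0$ is a constant, and the complex roots $\zeta_i$ depend only on the other coordinates. Condition on those coordinates. Then (14) follows because $W_1$ has a bounded density and $\log^-|\cdot|$ is integrable on $\mathbb R$.

Take $m,b,g$ from Proposition V.4, and extend the inputs by zero beyond time $L-1$. Choose a component of $F_m$ and a real vector $\hat x$ with $|\hat x|=1$ such that the coefficient $\Theta(\xi)$ of $R^{D_m}$ in that component of $F_m(R\hat x;\xi)$ is a nonzero polynomial.

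For $R\ge1$, let $\mathbb P_R$ be the law obtained by shifting the mean of $w_0$ so that $x_1=R\hat x+W$ with $W\sim\mathcal N(0,\Sigma)$. Until $R$ is fixed, constants depend on $M$ but not on $R$, $L$, $x_0$ or the inputs. Put
$$\ell_j=\ell(x_{1+jm}),\qquad\Delta_j=\ell_{j+1}-b\ell_j,\qquad\xi^{(j)}=(u_i+w_i)_{i=1+jm}^{(j+2)m}.$$
By (9),
$$\Delta_{j+1}\ge b\Delta_j-e_j,\qquad e_j=C\big(1+\ell(\xi^{(j)})+\log^-|g(x_{1+jm},\xi^{(j)})|\big).$$

Given $w_0,\dots,w_{jm-1}$, the vector $(x_{1+jm},\xi^{(j)})$ is Gaussian with a fixed nondegenerate covariance. So (14) and the bound on the inputs give $\mathbb E_Re_j\le C\sigma^{jm}$. Since $b>\sigma^m$, the sum $Z=\sum_{j\ge0}b^{-j-1}e_j$ has $\mathbb E_RZ\le C$. Iterating the recursion gives
$$\ell_{j+1}\ge\Delta_j\ge b^j(\Delta_0-Z).\tag{15}$$

By Markov's inequality and (14), there is a $C_1$ such that, with $\mathbb P_R$-probability at least $\frac12$, the quantities $Z$, $|W|$, $|\xi^{(0)}|$ and $1/|\Theta(\xi^{(0)})|$ are all at most $C_1$. On this event,
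$$|x_1|\le R+C_1,\qquad|x_{1+m}|\ge R^{D_m}/C_1-CR^{D_m-1}.$$
Thus $\Delta_0\ge(D_m-b)\log R-C$ for large $R$. Fix $R$ so that this lower bound exceeds $C_1+1$. Then (15) gives $\ell_{j+1}\ge b^j$ for every $j$. For all large $j$, this exceeds $M\sigma^L$ with $L=1+(j+1)m$.

Finally, the shift $R\hat x-f(x_0)-u_0$ is bounded in terms of $R$ and $M$. Hence $\mathbb E(d\mathbb P_R/d\mathbb P)^2\le C_2$, uniformly in $x_0$ and $u_0$. By the Cauchy–Schwarz inequality, the event has $\mathbb P$-probability at least $\varepsilon=1/(4C_2)$. ∎

### C. Proof of Theorem V.1(b)

Let $t$ be a fixed time, or a random time independent of the system. Let $s$ be a state with $\mathbb P\{s_t=s\}>0$ and $v(s)\le\bar v$, and put $\mathbb Q=\mathbb P(\cdot\mid s_t=s)$. Suppose $\alpha>\bar v/h$, and choose $\sigma,\beta$ with
$$1<\sigma<e^h,\qquad e^{\bar v}<\beta<\sigma^\alpha.$$

**Claim.** For each $K\ge1$ there are $M$ and $L$, independent of $t$, $s$ and the design, such that the following cannot hold for all $0\le k\le L$:
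$$\mathbb E_{\mathbb Q}\,p_{t+k}\le K(k+1),\qquad\mathbb Q\{\ell(x_{t+k})>M\sigma^k\}\le K\exp\{-(M\sigma^k)^\alpha\}.\tag{16}$$

We assume (16) and derive a contradiction.

**Step 1: the blackout trajectory.** Let $\mathcal H$ be generated by the seed, by $t$, and by the history up to and including $(x_t,s_t)$. Let $\tilde u_k$ be the input that the controller would apply at time $t+k$ if every packet from time $t$ on were lost. Each $\tilde u_k$ is $\mathcal H$-measurable. Define
$$\tilde x_0=x_t,\qquad\tilde x_{k+1}=f(\tilde x_k)+\tilde u_k+w_{t+k}.$$
Then $x_{t+k}=\tilde x_k$ on the event $\mathcal B_k=\{\gamma_t=\dots=\gamma_{t+k-1}=0\}$.

**Step 2: the probability of a blackout.** Let $G$ be an event of positive probability that is determined by $\mathcal H$ and the noise sequence. We show that, for $k\le L$,
$$-\log\mathbb Q(G\cap\mathcal B_k)\le C\beta^k\big(1-\log\mathbb Q(G)\big),\tag{17}$$
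where $C$ depends on $K$ but not on $G$, $M$ or $L$.

We construct events $G=E_0\supseteq E_1\supseteq\cdots$ such that $E_k\subseteq\mathcal B_k$ and $s_{t+k}$ equals a constant $\hat s_k$ on $E_k$. Write $q_k=\mathbb Q(E_k)$. By Markov's inequality, there is an action $\hat a_k$ for which
$$E_k'=E_k\cap\{p_{t+k}\le2K(k+1)/q_k,\ a_{t+k}=\hat a_k\}$$
has probability at least $q_k/(2|A|)$. Set
$$E_{k+1}=E_k'\cap\{\gamma_{t+k}=0,\ s_{t+k+1}=\tau^*(\hat s_k,\hat a_k)\}.$$

The draws at time $t+k$ are independent of the past and of the whole noise sequence. By (4),
$$q_{k+1}\ge c\,q_k\big(1+2K(k+1)/q_k\big)^{-d(\hat s_k)}.$$
Thus $y_k=-\log q_k$ satisfies
$$y_{k+1}\le(1+d(\hat s_k))\,y_k+C\log(k+2).$$
The path $(\hat s_k)$ is consistent with $\tau^*$. By (6), a product of $j$ consecutive factors $1+d(\hat s_i)$ is at most $Ce^{\bar vj}$. Unrolling the recursion proves (17).

**Step 3: the contradiction.** Let $G_k=\{\ell(\tilde x_k)>M\sigma^k\}$. If $\mathbb Q(G_k)>0$, then (16) and (17) give
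$$M^\alpha\sigma^{\alpha k}-\log K\le C\beta^k\big(1-\log\mathbb Q(G_k)\big).$$
Since $\sigma^\alpha>\beta$, we can choose $M$, independently of $L$, so that
$$\mathbb Q(G_k)\le2^{-k-3},\qquad\mathbb Q\{\ell(w_{t+k})>M\sigma^k\}\le2^{-k-3}\qquad(0\le k\le L).\tag{18}$$

With probability at least $\frac12$, none of these events occurs. In that case, the identity $\tilde u_k=\tilde x_{k+1}-f(\tilde x_k)-w_{t+k}$ gives
$$\ell(\tilde x_0)\le M',\qquad\ell(\tilde u_k)\le M'\sigma^k\quad(k<L),\tag{19}$$
where $M'\ge M$ depends only on $M$, $f$ and $\sigma$.

The event that (19) holds therefore has probability at least $\frac12$. It lies in $\mathcal H$, and the noise from time $t$ on is independent of $\mathcal H$. Apply Proposition V.5 with $M'$, conditionally on $\mathcal H$. It yields $\mathbb Q(G_L)\ge\varepsilon/2$ whenever $L$ belongs to the infinite set given there. Choosing such an $L$ with $2^{-L-3}<\varepsilon/2$ contradicts (18). This proves the claim.

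**Step 4: conclusion.** Finite power implies $\mathbb Ep_k\le C(k+1)$. Suppose that $\mathbb P\{s_t=s\}>0$ for a fixed $t$, and that (2) holds with $\alpha>v(s)/h$. Then (16) holds for some $K$ and all $M,L$. This contradicts the claim with $\bar v=v(s)$.

For the long-run exponent, take $\bar v=\max_sv(s)$. Let $K_0$ exceed both the long-run average power and the constant in the long-run version of (2). Put $K=|S|(K_0+1)$, and take $M,L$ from the claim. Let $t$ be uniform on $\{0,\dots,T-1\}$, and choose $s$ with $\mathbb P\{s_t=s\}\ge1/|S|$. For large $T$, the finitely many inequalities (16) all hold, which again contradicts the claim. ∎

### D. Proof of Theorem V.1(a)

Two lemmas are stated in a form that also serves Appendices E and F. Let $N_k\le k$ be the number of consecutive losses immediately before time $k$.

**Lemma D.1.** *Fix $\varrho\ge1$ and $v>0$. Suppose that $\eta_t=1$ and $v(s_t)\ge v$. Suppose that, until the next delivery, the machine uses $\pi^*$ and each loss gives $\eta_{k+1}=(1+d(s_k)/\varrho)\eta_k$. Suppose also that the conditional loss probability is at most $\frac12e^{-d(s_k)\eta_k}$ whenever $d(s_k)>0$. Let $\mathcal B_j=\{\gamma_t=\dots=\gamma_{t+j-1}=0\}$. Then, conditionally on the past at time $t$,*
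$$\mathbb E\big[e^{\varrho\eta_{t+j}}\mathbf 1_{\mathcal B_j}\big]\le Ce^{-cj},\qquad\mathbb P(\mathcal B_j)\le C\exp\{-ce^{vj/\varrho}\}.\tag{20}$$

*Proof.* Let $m_j$ count the indices $0\le i<j$ with $d(s_{t+i})>0$. A loss at time $k$ multiplies $e^{\varrho\eta_k}$ by $e^{d(s_k)\eta_k}$. So $2^{m_j}e^{\varrho\eta_{t+j}}\mathbf 1_{\mathcal B_j}$ is a supermartingale with initial value $e^\varrho$.

On $\mathcal B_j$, inequality (5) gives $m_j\ge cj-C$. Since $1+d/\varrho\ge(1+d)^{1/\varrho}$, it also gives $\eta_{t+j}\ge ce^{vj/\varrho}$. Both bounds follow. ∎

**Lemma D.2.** *Let $x_{k+1}=(1-\gamma_k)f(x_k)+\tilde w_k$, with $x_0$ fixed and $\sup_k\mathbb Ee^{|\tilde w_k|}<\infty$. If $v>0$ and $\mathbb P\{N_k\ge j\}\le C\exp\{-ce^{vj}\}$ for all $k,j$, then (2) holds for every $0<\alpha<v/h$.*

*Proof.* Choose $e^h<\sigma<\sigma_1<e^{v/\alpha}$, and choose $m$ with $D_m<\sigma^m$. Iterate the bound $\ell(F_m)\le D_m\ell(x)+C(1+\ell(\xi))$, and absorb the fewer than $m$ remaining steps into the constant. This gives
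$$\ell(F_j(x;\xi))\le C\sigma^j\big(1+\ell(x)+\ell(\xi)\big)\quad\text{for all }j.\tag{21}$$

If $N_k=j$, then $x_k=F_j(x_{k-j};\tilde w_{k-j},\dots,\tilde w_{k-1})$, and $x_{k-j}$ is either $\tilde w_{k-j-1}$ or $x_0$. For large $\Lambda=\log r$, put $j_0=\lfloor\log\Lambda/\log\sigma_1\rfloor$. Then $\sigma^{j_0}\le\Lambda^{1-\epsilon}$ for a fixed $\epsilon>0$.

By (21), the event $\ell(x_k)>\Lambda$ requires either $N_k>j_0$, or $\ell(\tilde w_i)\ge c\Lambda^\epsilon$ for one of the last $j_0+1$ indices $i$. Therefore
$$\mathbb P\{|x_k|>r\}\le C\exp\{-c\Lambda^{v/\log\sigma_1}\}+C(j_0+1)\exp\{-e^{c\Lambda^\epsilon}\}.$$
Both terms are $O(e^{-\Lambda^\alpha})$, because $v/\log\sigma_1>\alpha$. ∎

Under $\mu^*$, Lemma D.1 applies at time $0$ and after every delivery, with $\varrho=1$ and $v=v(s_0)$. Summing (20) over the possible starting times of the current run of losses gives
$$\sup_k\mathbb Ee^{\varrho\eta_k}<\infty,\qquad\mathbb P\{N_k\ge j\}\le C\exp\{-ce^{vj/\varrho}\}.\tag{22}$$
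The first bound controls the power. The second, with Lemma D.2, gives the exponent. ∎

### E. Proof of Theorem V.6

**Converse.** Given $z$ and $s$, the outputs $y^i$ are independent centered Gaussian vectors with covariances $I+\kappa_i(s)^2zz^*$. Each covariance dominates $I$ and has determinant $1+\kappa_i(s)^2p$. So the output density is at least $\theta(s,p)\varphi(y)$, where $\varphi$ is the density of pure noise and
$$\theta(s,p)=\prod_i\big(1+\kappa_i(s)^2p\big)^{-1}.$$
This $\theta$ satisfies (4) with the stated $d(s)$.

Write the output law as $\theta\varphi+(1-\theta)\psi_{z,s}$, where $\psi_{z,s}$ is a probability law. Any design for (10) can then be simulated over the dropout channel $\theta$ at the same power. The transmitter sends a sample of $\psi_{z,s}$ as its packet. If the packet is lost, the controller substitutes a sample of $\varphi$ drawn from the seed. The joint law of all signals is unchanged, so Corollary V.2 applies.

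**Achievability.** Choose $\varrho>1$ with $\varrho h<v(s_0)$. Enumerate $\mathbb Z^n=\{\zeta_1,\zeta_2,\dots\}$ by nondecreasing norm, so that $|\zeta_j|\le j\le(2|\zeta_j|+1)^n$. Let $\iota$ be the index of a lattice point nearest to $f(x_k)$. With $q_k=\bar pe^{\eta_k}$, transmit
$$z_k=\iota^3\sqrt{q_k}\,(1,1/\iota,0,\dots,0).$$

The receiver selects the antenna whose first sample has the largest modulus. Call its first two samples $Y_1,Y_2$. An index $j$ *passes* if
$$|Y_1|\ge j^3,\qquad|Y_2-Y_1/j|\le|Y_1|/(4j^2).$$
Since $|1/j-1/j'|\ge1/(2j^2)$ for all $j'\ne j$, at most one index passes. The controller applies $-\zeta_j$ if $j$ passes, and $0$ if no index does.

Put $\gamma_k=1$ if $\iota$ passes, and $\gamma_k=0$ otherwise. The machine uses $\pi^*$, and $\eta_k$ evolves as in (7) with $d/\varrho$ in place of $d$.

Let $\bar\nu$ be the sum of the moduli of all noise samples in the block. Then $|Y_2-Y_1/\iota|\le\bar\nu$. If a wrong index $j$ passes, it follows that $\bar\nu\ge|Y_1|/(4j^2)\ge j/4$. Thus a wrong input has norm at most $4\bar\nu$, and
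$$x_{k+1}=(1-\gamma_k)f(x_k)+\tilde w_k,\qquad|\tilde w_k|\le|w_k|+1+4\bar\nu.$$

If $\sqrt{q_k}\max_i\kappa_i(s_k)|H_k^i|\ge1+5\bar\nu$, then $|Y_1|\ge\iota^3(1+4\bar\nu)$ and the true index passes. Condition on $\bar\nu$ and use $\mathbb P\{|H_k^i|^2<a\}\le a$. This bounds the conditional probability of $\gamma_k=0$ by $Cq_k^{-d(s_k)}$, uniformly in $\iota$.

For large $\bar p$, Lemma D.1 therefore gives (22). Lemma D.2 gives a safety exponent of at least $v(s_0)/(\varrho h)>1$, so all moments are bounded. Finally, $p_k\le2\iota^6q_k\le C\langle x_k\rangle^Ce^{\eta_k}$. Its mean is bounded by (22) and Hölder's inequality, because $\varrho>1$. ∎

### F. Proof of Theorem VI.1

The MDP restricted to the allowed pairs is unichain. By [22, Secs. 8.4 and 8.8], its optimal average cost is $J_\alpha$, and there is a function $\phi$ such that
$$e(s,a)=c_M(s,a)+\sum_{s'}P(s'|s,a)\phi(s')-\phi(s)-J_\alpha$$
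is nonnegative on allowed pairs and vanishes for some allowed action in each state of $S_\alpha$. Any design that uses only allowed pairs satisfies
$$\sum_{k<T}\mathbb E\,c_M(s_k,a_k)=TJ_\alpha+\sum_{k<T}\mathbb E\,e(s_k,a_k)+O(1).\tag{23}$$

Suppose that $J(\mu)<\infty$ and $\alpha(\mu)>\alpha$. By Theorem V.1(b), every state visited with positive probability lies in $S_\alpha$. So $\mu$ uses only allowed pairs, and (23) gives $J(\mu)\ge J_\alpha$.

For the reverse inequality, alternate between two phases.

- An *idle phase* lasts $L$ slots. In it, $p_k=0$, $u_k=0$, and the machine uses actions with $e=0$. Its slots are counted as losses.
- An *active phase* runs (7) from $\eta=1$ until the first delivery.

The controller can track the phases from the deliveries. The machine stays in $S_\alpha$, so Lemma D.1 applies to each active phase with $\varrho=1$ and $v_\alpha=\min_{s\in S_\alpha}v(s)>\alpha h$.

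Summing the first bound in (20) shows that an active phase has conditional expected energy and length at most $C$, independently of $L$. At most $T/L+1$ active phases begin before time $T$. By (23), the design has $J\le J_\alpha+C/L$.

The second bound in (20) gives $\mathbb P\{N_k\ge L+j\}\le C\exp\{-ce^{v_\alpha j}\}$. Lemma D.2, with constants that depend on $L$, gives a safety exponent of at least $v_\alpha/h>\alpha$. Letting $L\to\infty$ completes the proof. ∎
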